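# Random Payoff Matrices and Nonconvergent Fictitious Play in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fictitious Play, Hamiltonian Systems, Learning, Limit Cycles, Purification, Stochastic Approximation, Zero-Sum Games

**Abstract**

Hofbauer and Sandholm (2002) proved that stochastic fictitious play converges in every two-player zero-sum game, provided the shock to a player's payoff depends only on her own action. In Harsanyi's model, and in the general framework of Benaïm and Hirsch (1997), every entry of the payoff matrix has its own shock. We show that convergence can then fail, even if the noise is arbitrarily small and every realized game is exactly zero-sum.

We classify the zero-sum games with a unique equilibrium. Almost sure convergence holds under all small smooth noise if and only if the equilibrium uses at most two actions of each player. Every other such game has, for an open set of noise laws, as many attracting limit cycles as we please. We also characterize the games in which convergence can have probability zero.

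For every positive, smooth, rapidly decreasing law of independent entries, there is a version of rock-paper-scissors in which play almost surely fails to converge. For Gaussian entries this cannot happen in games of size at most 4×4.

## 0 Introduction

Random payoffs explain how players who always choose a pure best response can come to behave like players of a mixed equilibrium. There are two usual ways to introduce them:

(i) *Action noise.* A player receives one shock for each of her own actions.

(ii) *Matrix noise.* She receives one shock for each outcome of the game.

The second is the model of Harsanyi (1973). Building on Fudenberg and Kreps (1993), Benaïm and Hirsch (1997) developed the theory of fictitious play for general matrix noise, and their convergence theorem for 2×2 games holds at that level of generality. Kaniovski and Young (1995) treated 2×2 games with independent Gaussian entries. For their small-noise analysis of 2×2 games Benaïm and Hirsch specialize to (i), which they regard as a convenience.

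The standard theory of larger games uses (i). Its central result for zero-sum games is that play converges almost surely, at every noise level, to the unique equilibrium of the perturbed game (Hofbauer and Sandholm 2002; Hofbauer and Hopkins 2005). This is the stochastic counterpart of the theorem of Robinson (1951). We ask:

*In which zero-sum games does fictitious play still converge when the matrix itself is random?*

Under matrix noise, the distribution of the shock to an expected payoff depends on the player's belief. For small noise this dependence looks negligible. We will see that it has the same order of magnitude as the only force pulling play toward equilibrium.

### The Main Results

Consider a zero-sum game with a unique equilibrium, in which each player uses $s$ actions. Fix a smooth noise law, multiply the noise by $\varepsilon$, and let $\varepsilon$ be small. There are three cases.

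- If $s\le2$, play converges almost surely for every noise law.
- If $s\ge3$ and the game is *nonresonant* (an algebraic condition), the probability of convergence is positive for every noise law, and less than one for some.
- If $s\ge3$ and the game is *resonant*, the probability of convergence is zero for some noise law.

Whenever $s\ge3$, any prescribed number of attracting limit cycles can coexist, and they survive perturbation of the game and of the noise law. Along these cycles the empirical frequencies stay within $O(\varepsilon)$ of equilibrium. But the probabilities with which actions are chosen oscillate with an amplitude that *does not go to zero with* $\varepsilon$. Thus the noise fails to produce the convergence of behavior for which it was introduced.

Nonconvergence does not require a contrived noise law. For every law of independent, identically distributed entries in our class, it has probability one in a version of rock-paper-scissors with many kinds of rock. In the other direction, under independent Gaussian entries play converges in all zero-sum games of size at most 4×4, at every noise level.

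The closest earlier results are local. Ellison and Fudenberg (2000), who concentrate on 3×3 games, found that purified completely mixed equilibria of zero-sum games are generically stable; see also Hopkins (1999). Theorem 2.5(a) below is a statement of that kind. Theorem 2.3 shows that it has no global counterpart, even generically. The nonconvergence found by Moon (2026) concerns unperturbed play in games with a continuum of equilibria. Osawa (2026) studies belief-dependent payoff variance as a distortion of incentives in a sampling model.

Several of our tools are borrowed. The Hamiltonian nature of unperturbed zero-sum fictitious play appears in van Strien (2011). Our Lyapunov functions adapt that of Hofbauer and Hopkins (2005). We locate cycles by the classical Poincaré–Pontryagin energy balance, and prove their stability using the pairing of multipliers in uniformly damped Hamiltonian systems (compare Dressler 1988).

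### Outline of Contents

Section 1 describes the model. Section 2 states the theorems. Section 3 derives a normal form for small noise, and Section 4 applies it to convergence and resonance. Section 5 treats independent entries. Section 6 constructs the limit cycles.

## 1 Zero-Sum Games with Random Payoff Matrices

Let $A$ be an $m\times n$ matrix with $m,n\ge2$, and let $\varepsilon>0$. In each round the payoff matrices of players 1 and 2 are
$$A+\varepsilon E^1,\qquad -A^\top+\varepsilon E^2,$$
where the pair $(E^1,E^2)$ is drawn afresh from a fixed law.

**Hypothesis 1.1** *Each $E^i$ has mean zero and a strictly positive density in the Schwartz class. Either $E^1$ and $E^2$ are independent, or $E^2=-(E^1)^\top$.*

Such noise is called *admissible*. In the second case we call it *zero-sum noise*, since every realized game is zero-sum.

The first round is played arbitrarily. After $k$ rounds the state is the pair $z_k=(x_k,y_k)$ of empirical frequency vectors, which lies in the product $S$ of the two simplices. Each player then observes her new matrix and plays a best response to her opponent's frequency vector. The choice probabilities are
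$$\beta^1(y)_i=\mathsf P\{i=\operatorname{argmax}(A+\varepsilon E^1)y\},\qquad 
\beta^2(x)_j=\mathsf P\{j=\operatorname{argmax}(-A^\top+\varepsilon E^2)x\}.$$
The *game vector field*
$$F_\varepsilon(x,y)=(\beta^1(y)-x,\ \beta^2(x)-y)$$
is smooth on the affine hull of $S$. Its zeroes are the *Nash distribution equilibria*. It depends only on the marginal laws of $E^1$ and $E^2$.

Every action pair $(i,j)$ has positive probability at every state. For independent matrices this is clear. For zero-sum noise, $(i,j)$ is played when $E^1$ is near a large multiple of $e_i\mathbf 1^\top-\mathbf 1e_j^\top$. Hence Theorems 3.3, 4.5 and 4.7 of Benaïm and Hirsch (1997) apply; see also Benaïm (1999) and Pemantle (1990). They give the following.

**Theorem 1.2** *Let $L$ be the limit set of $\{z_k\}$.*

(a) *Almost surely $L$ is compact, connected and invariant under the flow of $F_\varepsilon$.*

(b) *If $DF_\varepsilon$ has an eigenvalue with positive real part at an equilibrium $z$, then $\mathsf P\{z_k\to z\}=0$.*

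(c) *Every attractor of $F_\varepsilon$ in $S$ contains $L$ with positive probability.*

By (a), the state sequence can converge only to a Nash distribution equilibrium.

## 2 Asymptotic Behavior of Play

Proofs are given in Sections 4–6. "For small $\varepsilon$" means for all positive $\varepsilon$ below a threshold depending on the game and the noise law. The noise law never depends on $\varepsilon$.

### Convergence and Limit Cycles

**Hypothesis 2.1** *The game $A$ has a unique Nash equilibrium $z^*=(x^*,y^*)$.*

This holds for an open dense set of matrices. It implies that $x^*$ and $y^*$ have supports of the same size $s$, and that unused actions are strictly inferior at equilibrium (Bohnenblust, Karlin and Shapley 1950). We label both supports $1,\dots,s$ and write $A_0$ for the corresponding block of $A$. Put
$$d=s-1,\qquad \mathbf R^s_0=\{v\in\mathbf R^s:\textstyle\sum v_i=0\}.$$

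**Theorem 2.2** *Assume Hypothesis 2.1 with $s\le2$. For every admissible noise and small $\varepsilon$, the state sequence converges almost surely to the unique Nash distribution equilibrium.*

**Theorem 2.3** *Assume Hypothesis 2.1 with $s\ge3$, and let $\ell\ge1$. There are an admissible zero-sum noise and $c>0$ such that for small $\varepsilon$:*

(a) *$F_\varepsilon$ has $\ell$ distinct attracting nonstationary periodic orbits in $S$, and each of them is the limit set of $\{z_k\}$ with positive probability.*

(b) *On each of these orbits, the ranges of $\beta^1$ and $\beta^2$ have diameter at least $c$.*

*The same conclusions hold for every game sufficiently near $A$, with any admissible noise whose two densities are sufficiently near the given ones in the Schwartz topology.*

### Resonance

By a *Laplacian* we mean a symmetric $s\times s$ matrix with zero row sums and strictly negative off-diagonal entries. A Laplacian is positive definite on $\mathbf R^s_0$.

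**Definition 2.4** A game satisfying Hypothesis 2.1 is *resonant* if, for some Laplacians $Q$ and $R$, the operator $QA_0RA_0^\top$ on $\mathbf R^s_0$ has a repeated eigenvalue.

**Theorem 2.5** *Assume Hypothesis 2.1.*

(a) *If $A$ is not resonant, then for every admissible noise and small $\varepsilon$ the state sequence converges with positive probability.*

(b) *If $A$ is resonant, there is an admissible zero-sum noise such that for small $\varepsilon$ the state sequence almost surely does not converge.*

**Remark 2.6** Symmetric games ($A=-A^\top$) with $s\ge3$ are resonant: take $Q=R$ to be the orthogonal projection onto $\mathbf R^s_0$.

For $s=3$, the inverses of Laplacians on $\mathbf R^3_0$ are the forms $\sum r_i\eta_i^2$ with $r_i>0$. So resonance means that the identity
$$\sum_{i<j}q_{ij}\big((A_0\eta)_i-(A_0\eta)_j\big)^2=\sum_i r_i\eta_i^2\qquad(\eta\in\mathbf R^3_0)$$
holds for some positive coefficients. Each side ranges over an open cone of quadratic forms, so this is an open condition on $A$. It fails when the three lines $(A_0\eta)_i=(A_0\eta)_j$ are all close to one line on which no $\eta_i$ vanishes identically. Thus both cases of Theorem 2.5 occur on open sets of 3×3 games with $s=3$.

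### Independent Entries

For odd $N\ge3$ and $0<p<1$, let $A_{N,p}$ be the following skew-symmetric game. Action 1 is paper, action 2 is scissors, and the other $N$ actions are rocks, arranged in a circle.

- Paper wins 1 against every rock.
- Every rock wins 1 against scissors and against the next rock.
- Scissors wins $2(1-p)/p$ against paper.

All other pairs draw. For $p=2/3$ every payoff is $0$ or $\pm1$. We will see that the game has a unique equilibrium, which is completely mixed.

**Theorem 2.7** *Let $g$ be a strictly positive Schwartz density on $\mathbf R$ with mean zero. There exist $N$ and $p$, with $p$ as close to $2/3$ as we wish, with the following property. If $A_{N,p}$ is played with admissible noise in which each $E^i$ has independent entries of density $g$, then for small $\varepsilon$ the state sequence almost surely does not converge.*

*If $g$ is Gaussian, one can take $p=2/3$ and any sufficiently large odd $N$.*

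For even $g$ this includes zero-sum noise. In the Gaussian case the game cannot be too small:

**Theorem 2.8** *Let $A$ be any $m\times n$ matrix with $m,n\le4$. Suppose the noise is admissible and each $E^i$ has independent standard Gaussian entries. Then for every $\varepsilon>0$ there is a unique Nash distribution equilibrium, and the state sequence converges to it almost surely.*

We have not determined the largest number that can replace 4.

## 3 Hamiltonian Dynamics Arising from Small Noise

In this section we assume Hypotheses 1.1 and 2.1. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^j)$ for every $j$.

**Lemma 3.1** *Uniformly over all compact invariant subsets of $S$, we have $|z-z^*|=O(\varepsilon)$, and $x_i,y_j=O(\varepsilon^\infty)$ for $i,j>s$.*

**Proof** Put
$$\Lambda(x,y)=\mathsf E\max(A+\varepsilon E^1)y+\mathsf E\max(-A^\top+\varepsilon E^2)x,$$
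where $\max$ denotes the largest coordinate. Let $I$ and $J$ be the maximizing indices, which are almost surely unique. Along the flow,
$$\dot\Lambda=\mathsf E\big[(A+\varepsilon E^1)(\beta^2-y)\big]_I+\mathsf E\big[(-A^\top+\varepsilon E^2)(\beta^1-x)\big]_J=-\Lambda+O(\varepsilon),$$
because the terms $\pm\beta^1\cdot A\beta^2$ cancel. At a maximum point of $\Lambda$ on a compact invariant set we have $\dot\Lambda=0$. So $\Lambda\le O(\varepsilon)$ on that set.

By Jensen's inequality, $\Lambda\ge\max Ay-\min A^\top x$. The right side is nonnegative, piecewise linear on $S$, and zero only at $z^*$. It is therefore at least a positive multiple of $|z-z^*|$.

Finally let $i>s$. For $y$ near $y^*$, action $i$ is chosen only if the noise has size at least of order $1/\varepsilon$. Thus $\beta^1_i=O(\varepsilon^\infty)$. At a maximum point of $x_i$ on the invariant set, $x_i=\beta^1_i$. The same argument applies to $y_j$. **QED**

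### The Normal Form

We regard $\mathbf R^s_0$ as a subspace of $\mathbf R^m$ and of $\mathbf R^n$. For $\eta\in\mathbf R^s_0$ we have $x^*\cdot A_0\eta=0$. If $A_0\eta$ is a constant vector it is therefore zero. Then $y^*+t\eta$ is optimal for small $t$, so $\eta=0$. Hence the pairing $\xi\cdot A_0\eta$ on $\mathbf R^s_0\times\mathbf R^s_0$ is nondegenerate.

Choose *dual bases* $\{a_k\}$ and $\{b_k\}$, meaning that $a_j\cdot A_0b_k=\delta_{jk}$. From now on $\xi_k$ and $\eta_k$ denote coordinates in these bases. Gradients and inner products in $\xi$ and $\eta$ refer to these coordinates.

For $u\in\mathbf R^s$ put
$$W^1(u,y)=\mathsf E\max_{i\le s}(u+E^1y)_i,\qquad C^1=\nabla_uW^1,$$
and define $W^2(u,x)$ and $C^2$ in the same way. The vector $E^1y$ has a positive Schwartz density depending smoothly on $y$, so these functions are smooth. The vector $C^1$ lists the probabilities of the maximizing index.

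The matrix $\partial_uC^1$ is a Laplacian. Indeed, its $(i,j)$ entry for $i\ne j$ is a negative multiple of the integral of the density over the set where $i$ and $j$ tie for the maximum.

Define
$$H^1(\eta)=W^1(A_0\eta,y^*),\qquad H^2(\xi)=W^2(-A_0^\top\xi,x^*),\qquad H=H^1+H^2,$$
$$G^1(\eta)=\partial_yC^1(A_0\eta,y^*)\,\eta,\qquad G^2(\xi)=\partial_xC^2(-A_0^\top\xi,x^*)\,\xi.$$
In the basis $\{a_k\}$,
$$G^1=\sum_k\eta_k\nabla w_k,\qquad\text{where }\ w_k(\eta)=\partial_yW^1(A_0\eta,y^*)\,b_k. \tag{1}$$

Now introduce the time $\tau=t/\varepsilon$ and coordinates $(\xi,\eta,\zeta)$ by
$$x=x^*+\varepsilon\xi+\varepsilon^3\sum_{i>s}\zeta^1_i(e_i-x^*),\qquad 
y=y^*+\varepsilon\eta+\varepsilon^3\sum_{j>s}\zeta^2_j(e_j-y^*).$$
By Lemma 3.1, all compact invariant subsets of $S$ lie in a bounded region of $(\xi,\eta,\zeta)$-space that does not depend on $\varepsilon$.

**Lemma 3.2** *On bounded sets, the equation $\dot z=F_\varepsilon(z)$ becomes*
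$$\begin{aligned}
\xi'&=\nabla H^1(\eta)+\varepsilon\,(G^1(\eta)-\xi)+O(\varepsilon^2),\\
\eta'&=-\nabla H^2(\xi)+\varepsilon\,(G^2(\xi)-\eta)+O(\varepsilon^2),\\
\zeta'&=-\varepsilon\zeta+O(\varepsilon^\infty).
\end{aligned}\tag{2}$$
*The right side is smooth up to $\varepsilon=0$, and the estimates also hold for derivatives in $(\xi,\eta,\zeta)$. Moreover $\xi'+\varepsilon\xi$ does not depend on $\xi$, and $\eta'+\varepsilon\eta$ does not depend on $\eta$.*

**Proof** Substitution gives the exact equations
$$\xi'=\beta^1-x^*-\sum_{i>s}\beta^1_i(e_i-x^*)-\varepsilon\xi,\qquad (\zeta^1_i)'=\varepsilon^{-2}\beta^1_i-\varepsilon\zeta_i^1.$$
The probability of any ranking of the actions with an unused action on top is the integral of a Schwartz density over a translated cone, whose distance from the origin is at least of order $1/\varepsilon$. It is $O(\varepsilon^\infty)$ together with all its derivatives, including those in $\varepsilon$.

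Up to such terms,
$$\beta^1=C^1\big(A_0\eta+O(\varepsilon^2),\ y^*+\varepsilon\eta+O(\varepsilon^3)\big)=C^1(A_0\eta,y^*)+\varepsilon G^1(\eta)+O(\varepsilon^2).$$
The $k$th coordinate of $C^1(A_0\eta,y^*)-x^*$ is $(C^1-x^*)\cdot A_0b_k=\partial H^1/\partial\eta_k$. The computation for player 2 is the same. **QED**

At $\varepsilon=0$ the system is Hamiltonian, with energy $H$. The first-order terms are a uniform damping and the forces $G^i$. Under action noise these forces would vanish.

The Hessian of $H^1$ is positive definite. Also $H^1(\eta)\ge\max A_0\eta$, and the right side is positive for $\eta\neq0$, so $H^1$ tends to infinity with $|\eta|$. The same holds for $H^2$. Hence $H$ has a unique critical point $(\xi^0,\eta^0)$, which is a nondegenerate minimum.

By simultaneous diagonalization, the dual bases can be chosen so that both Hessians at this point equal
$$\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d),\qquad\omega_j>0.$$
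We call such coordinates *normal*. The $\omega_j^2$ are the eigenvalues of $QA_0RA_0^\top$ on $\mathbf R^s_0$, where $Q$ and $R$ are the Laplacians $\partial_uC^1$ and $\partial_uC^2$ at the critical point.

**Lemma 3.3** *For small $\varepsilon$ there is exactly one Nash distribution equilibrium. Its coordinates depend smoothly on $\varepsilon$ and tend to $(\xi^0,\eta^0,0)$. At this equilibrium put*
$$\Pi_\varepsilon=-\frac{\partial\xi'}{\partial\eta}\,\frac{\partial\eta'}{\partial\xi}.$$
*In normal coordinates $\Pi_0=\Omega^2$. Up to errors $O(\varepsilon^\infty)$, the eigenvalues of $DF_\varepsilon$ are*
$$-1\pm\frac{\mathrm i}{\varepsilon}\sqrt\lambda,\qquad\lambda\in\operatorname{spec}\Pi_\varepsilon,\tag{3}$$
*together with $-1$ for each unused action.*

**Proof** Brouwer's theorem gives an equilibrium. Divide the last equation of (2) by $\varepsilon$. At $\varepsilon=0$ the resulting right side has exactly one zero, and it is nondegenerate. Lemma 3.1 and the implicit function theorem give the first two assertions.

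The Jacobian of (2) is within $O(\varepsilon^\infty)$ of a block triangular matrix with diagonal blocks
$$\begin{pmatrix}-\varepsilon\,\mathrm{Id}&\partial\xi'/\partial\eta\\ \partial\eta'/\partial\xi&-\varepsilon\,\mathrm{Id}\end{pmatrix}\qquad\text{and}\qquad-\varepsilon\,\mathrm{Id}.$$
Eigenvalues, counted with multiplicity, are Hölder continuous on bounded sets of matrices. Returning to the time $t$ gives (3). **QED**

## 4 Applications of the Normal Form

### Proof of Theorem 2.2

Let $s=2$, so that $\xi$ and $\eta$ are scalars. Move the equilibrium to the origin and write $v=(\xi,\eta,\zeta)$. On a fixed box containing all compact invariant subsets of $S$, system (2) reads
$$\xi'=a(\eta)-\varepsilon\xi+O(\varepsilon^2|v|),\quad 
\eta'=-b(\xi)-\varepsilon\eta+O(\varepsilon^2|v|),\quad 
\zeta'=-\varepsilon\zeta+O(\varepsilon^2|v|).$$
The functions $a$ and $b$ depend on $\varepsilon$ and vanish at $0$. Their derivatives lie between positive constants independent of $\varepsilon$.

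The positive definite function $\Lambda=\int_0^\eta a+\int_0^\xi b+\frac12|\zeta|^2$ satisfies
$$\Lambda'=-\varepsilon\big(\eta a(\eta)+\xi b(\xi)+|\zeta|^2\big)+O(\varepsilon^2|v|^2).$$
This is negative for $v\ne0$ and small $\varepsilon$. So the equilibrium is the only nonempty compact invariant set, and Theorem 1.2(a) applies. For $s=1$, omit $\xi$ and $\eta$. **QED**

### Noise with a Prescribed Normal Form

Let $s\ge2$. Call a pair $(H^1,H^2)$ *realizable* if
$$H^1(\eta)=\mathsf E\max(A_0\eta+Z^1),\qquad H^2(\xi)=\mathsf E\max(-A_0^\top\xi+Z^2),$$
where each $Z^i$ has mean zero and a positive Schwartz density $f^i$ on $\mathbf R^s_0$.

**Lemma 4.1** (a) *For any Laplacians $Q$ and $R$ there is a realizable pair, with critical point at the origin, for which the Hessians of $\mathsf E\max(u+Z^1)$ and $\mathsf E\max(u+Z^2)$ at $u=0$ are $Q$ and $R$.*

(b) *A realizable pair remains realizable when a sufficiently small multiple of a given $w\in C_c^\infty(\mathbf R^d)$ is added to either member.*

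(c) *Given a realizable pair and arbitrary $w_1,\dots,w_d\in C^\infty_c(\mathbf R^d)$, there is an admissible zero-sum noise whose normal form has these $H^1$ and $H^2$, and has $G^1=\sum\eta_k\nabla w_k$ and $G^2=0$.*

**Proof** (a) Let $K_i\subset\mathbf R^s_0$ be the open cone on which the $i$th coordinate is the largest. We need a density of mean zero that gives $K_i$ mass $x_i^*$ and has a prescribed positive integral over each wall between two cones.

Start with a small multiple of a Gaussian. Bring each wall integral up to its required value by adding a thin bump of small mass across that wall. Each cone $K_i$ still lacks some mass $\mu_i>0$. Supply it by a bump inside $K_i$ with barycenter $c_i$. Since $K_1+\dots+K_s=\mathbf R^s_0$, the vector $\sum\mu_ic_i$ can be chosen to make the mean zero. This gives $f^1$, and $f^2$ is obtained in the same way.

(b) We treat $H^1$. Through the isomorphism $\eta\mapsto A_0\eta$ modulo constant vectors, regard $w$ as a function on $\mathbf R^s$ invariant under adding constant vectors. On $\mathbf R^s_0$ use the coordinates $t_i=z_i-z_s$ and the measure $dt_1\cdots dt_d$. Put
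$$\varphi(z)=\partial_{t_1}\cdots\partial_{t_d}\,[w(-z)].$$
Integrating once in each variable gives
$$\int\varphi=0,\qquad \int\varphi(z)\,1_{\{\operatorname{argmax}(u+z)=s\}}\,dz=w(u).\tag{4}$$

Let $v=e_s-\mathbf 1/s$. For small $|\delta|$, the function $f^1-\delta\,\partial_v\varphi$ is a positive Schwartz density with mean zero. By (4) and integration by parts, it realizes $H^1+\delta w$.

(c) Let $\mathcal Y$ be the space of $s\times s$ matrices $Y$ with $Yy^*=0$ and $Y^\top x^*=0$. Every $s\times s$ matrix has a unique expression
$$E_0=\gamma\,\mathbf 1\mathbf 1^\top+Z^1\mathbf 1^\top-\mathbf 1(Z^2)^\top+Y,\qquad \gamma\in\mathbf R,\quad Z^i\in\mathbf R^s_0,\quad Y\in\mathcal Y.\tag{5}$$
Let $\varphi_k$ correspond to $w_k$ as in (4). Define $b^k\in\mathbf R^s$ by $b^k\cdot y^*=0$ and $b^k\cdot b_j=\delta_{jk}$. The map
$$M(z)=(e_s-x^*_s\mathbf 1)\sum_k\frac{\varphi_k(z)}{f^1(z)}\,(b^k)^\top$$
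is smooth, has compact support, and takes values in $\mathcal Y$.

Take $\gamma,Z^1,Z^2,Y_0$ independent, with $\gamma$ and $Y_0\in\mathcal Y$ standard Gaussian and $Z^i$ of density $f^i$. Define $E_0$ by (5) with $Y=Y_0+M(Z^1)$. Complete it to an $m\times n$ matrix $E^1$ with independent standard Gaussian entries, and let $E^2=-(E^1)^\top$. The density of $E^1$ is positive and Schwartz. Its mean is zero because $\int\varphi_k=0$.

The vectors $E_0y^*$ and $-E_0^\top x^*$ differ from $Z^1$ and $Z^2$ by mean-zero multiples of $\mathbf 1$. So the functions $H^i$ are the given ones. With $I=\operatorname{argmax}(u+Z^1)$, formula (4) gives
$$\partial_yW^1(u,y^*)\,b_k=\mathsf E(E_0b_k)_I=\int\varphi_k(z)\big(1_{\{\operatorname{argmax}(u+z)=s\}}-x_s^*\big)\,dz=w_k(u).$$
By (1), $G^1$ is as required.

At $x^*$, player 2's maximizing index is a function of $Z^2$. For $\xi\in\mathbf R^s_0$, the vector $E_0^\top\xi$ has mean zero and is independent of $Z^2$. Hence $\partial_xW^2(u,x^*)\xi=0$ for all $u$, and $G^2=0$. **QED**

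### Proof of Theorem 2.5

(a) The eigenvalues of $\Pi_0$ are positive and simple. So are those of the real matrix $\Pi_\varepsilon$ for small $\varepsilon$. By (3), every eigenvalue of $DF_\varepsilon$ at the equilibrium has real part $-1+O(\varepsilon^\infty)$. Apply Theorem 1.2(c).

(b) Apply Lemma 4.1(a) to Laplacians giving a repeated eigenvalue. In normal coordinates we may assume $\omega_1=\omega_2=\omega$. Put
$$B=\begin{pmatrix}0&-4\\4&0\end{pmatrix}\oplus0.$$
In Lemma 4.1(c), let $w_k$ be linear near the origin, with gradient the $k$th column of $B$. Then $G^1(\eta)=B\eta$ near the origin. The coordinates of the equilibrium are $O(\varepsilon^2)$, and therefore
$$\Pi_\varepsilon=(\Omega+\varepsilon B)\,\Omega+O(\varepsilon^2).$$

The matrix $(\Omega+\varepsilon B)\Omega$ is normal. It has the eigenvalue $\omega^2+4\mathrm i\omega\varepsilon$, at distance at least $4\omega\varepsilon$ from its other eigenvalues. By the Bauer–Fike theorem and continuity of the spectrum, $\Pi_\varepsilon$ has an eigenvalue $\omega^2+4\mathrm i\omega\varepsilon+O(\varepsilon^2)$. One of its square roots is $\omega+2\mathrm i\varepsilon+O(\varepsilon^2)$.

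By (3), $DF_\varepsilon$ has an eigenvalue with real part $1+O(\varepsilon)$. Since the equilibrium is unique, Theorem 1.2(a) and (b) finish the proof. **QED**

## 5 Games with Independent Entries

### Proof of Theorem 2.7

Write $A=A_{N,p}$ and
$$x(p)=\Big(\frac p2,\frac p2,\frac{1-p}N,\dots,\frac{1-p}N\Big).$$
Let $U$ be the three-dimensional space of vectors that are constant on the rocks. The matrix $A$ preserves $U$ and $U^\perp$. It is invertible on $U^\perp$ because $N$ is odd, and its kernel in $U$ is spanned by $x(p)$.

Thus $x(p)$ is a completely mixed optimal strategy. Every optimal strategy then lies in $\ker A$. So Hypothesis 2.1 holds, with $x^*=y^*=x(p)$ and $s=N+2$.

Both players have the same choice function $C(u,y)$ and the same best response map $\beta(y)=C(Ay/\varepsilon,y)$. Put
$$\psi(t,p)=(C_1+C_2)\big((t,t,0,\dots,0),\,x(p)\big).$$
Let $t(p)$ be the unique solution of $\psi(t,p)=p$, and let
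$$\kappa_N(p)=-\frac{\partial\psi}{\partial p}(t(p),p).$$

This number measures an anticoordination effect. When the opponent moves weight from the many rocks to paper and scissors, the shocks to expected payoffs become more variable, and that favors the best of the rocks.

**Lemma 5.1** *If $\kappa_N(p)>2$, the Nash distribution equilibrium is linearly unstable for small $\varepsilon$.*

**Proof** Being unique, the equilibrium is invariant under exchange of the players and rotation of the rocks. So it equals $(y_\varepsilon,y_\varepsilon)$ with $y_\varepsilon\in U$. The eigenvalues of $DF_\varepsilon$ there are $-1\pm\lambda$, where $\lambda$ ranges over the eigenvalues, on $\mathbf R^s_0$, of
$$D\beta=\varepsilon^{-1}Q_\varepsilon A+\partial_yC.$$
Here $Q_\varepsilon=\partial_uC$, and both derivatives are evaluated at $(Ay_\varepsilon/\varepsilon,y_\varepsilon)$.

By symmetry, both terms preserve the plane $U_0=U\cap\mathbf R^s_0$. On $U$, the operator $Q_\varepsilon A$ is the product of a symmetric and a skew-symmetric operator, so it has trace zero. It maps $U$ into $U_0$, so its trace on $U_0$ is also zero.

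By Lemma 3.3, $Ay_\varepsilon/\varepsilon$ tends to a solution $u^0$ of $C(u^0,x(p))=x(p)$. By strict convexity this solution is unique modulo constant vectors, so by symmetry it is $(t(p),t(p),0,\dots,0)$ modulo constant vectors.

The plane $U_0$ has basis $e_1-e_2$, $x'(p)$. Since $C(u,y)$ is unchanged when $y_1$ and $y_2$ are exchanged, $\partial_yC(u^0,x(p))$ annihilates the first vector. The coordinate of $v\in U_0$ along the second vector is $v_1+v_2$. Consequently
$$\operatorname{tr}(D\beta|_{U_0})\to-\kappa_N(p)<-2.$$
For small $\varepsilon$ some $\lambda$ has real part less than $-1$, and then $-1-\lambda$ has positive real part. **QED**

**Lemma 5.2** *For any $0<p_0<p_1<1$ there are an odd $N\ge3$ and $p\in[p_0,p_1]$ with $\kappa_N(p)>2$. If $g$ is Gaussian, then $\kappa_N(2/3)\to\infty$.*

**Proof** Let $X_i$ be the average of the first two entries in row $i$ of $E^1$, and let $Y_i$ be the average of the other $N$ entries. Put
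$$\Delta_\lambda=\max_{i>2}(X_i+\lambda Y_i)-\max_{i\le2}(X_i+\lambda Y_i),\qquad \Phi(\sigma,\lambda)=\mathsf P\{\Delta_\lambda<\sigma\}.$$
Then $\psi(t,p)=\Phi(t/p,\,1/p-1)$.

Let $Y^*=\max_i|Y_i|$. Since $\mathsf EY_i^4=O(N^{-2})$, we have $\mathsf EY^*=O(N^{-1/4})$. Also $|\Delta_\lambda-\Delta_{\lambda'}|\le2|\lambda-\lambda'|Y^*$. Conditionally on all the $Y_i$ and on the $X_i$ with $i>2$, the variable $\Delta_\lambda$ has a density bounded by twice the maximum of the density of $X_1$. It follows that $\Phi_\lambda=O(N^{-1/4})$, uniformly.

Put $\sigma(p)=t(p)/p$, the $p$-quantile of $\Delta_{1/p-1}$. Differentiation gives, uniformly on $[p_0,p_1]$ as $N\to\infty$,
$$\kappa_N(p)=\frac{\sigma\,\Phi_\sigma}{p}+o(1),\qquad \Phi_\sigma\,\frac{d\sigma}{dp}=1+o(1).\tag{6}$$

For $v>1$ define $q(v)$ by $\mathsf P\{X_1>q(v)\}=1/v$. Then $q(v)\to\infty$. Since all moments are finite, $q$ grows more slowly than every positive power of $v$.

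Let $M_N=\max_{i>2}X_i$. For $1<K<N$,
$$\mathsf P\{M_N\le q(N/K)\}\le e^{-K},\qquad \mathsf P\{M_N>q(KN)\}\le1/K.$$
The variables $\Delta_{1/p-1}-M_N$ are bounded in probability, uniformly in $N$ and $p\in[p_0,p_1]$. So for some $K$ and all large $N$,
$$q(N/K)-K\le\sigma(p)\le q(KN)+K\qquad(p_0\le p\le p_1).\tag{7}$$

Suppose that $\kappa_N\le2$ on $[p_0,p_1]$ for all odd $N$. By (6), for large $N$ we have $d\log\sigma/dp\ge1/(3p)$, and hence $\sigma(p_1)\ge(p_1/p_0)^{1/3}\sigma(p_0)$. By (7) there is $\theta>1$ such that $q(KN)\ge\theta q(N/K)$ for all large odd $N$. Choosing $N\in[Kv,2Kv]$ gives $q(2K^2v)\ge\theta q(v)$ for all large $v$. This forces $q$ to grow at least like a positive power of $v$, a contradiction.

Now let $g$ be Gaussian and $p=2/3$. The variables $X_i+\lambda Y_i$ are independent Gaussians whose common variance tends to that of $X_1$. Their maximum over the rocks, suitably centered, tends to zero in probability. The density of $\Delta_\lambda$, with the same centering, therefore converges uniformly to the positive density of $-\max(X_1,X_2)$. Thus $\Phi_\sigma$, evaluated at the $2/3$-quantile, has a positive limit. Since $\sigma\to\infty$, formula (6) gives $\kappa_N(2/3)\to\infty$. **QED**

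Theorem 2.7 follows from Lemmas 3.3, 5.1 and 5.2 and Theorem 1.2(a), (b).

### Proof of Theorem 2.8

Let $Z$ be standard Gaussian in $\mathbf R^n$. Put $W(u)=\mathsf E\max(u+Z)$, and let $Q(u)$ be the Hessian of $W$.

**Lemma 5.3** *For $2\le n\le4$ and all $u,v$,*
$$v\cdot Q(u)v\le|v|^2/\sqrt\pi,\qquad u\cdot Q(u)u\le3/2.$$

**Proof** Let $I$ be the maximizing index. Gaussian integration by parts gives
$$v\cdot Qv=\mathsf E[v_I\,(Z\cdot v)]\le(\max v-\min v)\,\mathsf E(Z\cdot v)_+\le|v|^2/\sqrt\pi.$$

For the second bound, put $h(\sigma)=\mathsf E\max(u+\sigma Z)=\sigma W(u/\sigma)$, so that $h''(1)=u\cdot Qu$. We may replace $Z$ by its projection $\rho\Theta$ onto $\mathbf R^n_0$. Here $\Theta$ is uniform on the unit sphere and $\rho^2$ is an independent $\chi^2_{n-1}$ variable.

The function $r\mapsto\mathsf E\max(u+r\Theta)$ is even and convex. For $r>0$ its derivative $\vartheta(r)$ lies in $[0,\mathsf E\max\Theta]$. We have $h'(\sigma)=\mathsf E[\rho\,\vartheta(\sigma\rho)]$. Changing variables and differentiating the radial density gives
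$$h''(1)=\mathsf E[\rho\,\vartheta(\rho)(\rho^2-n)]\le\mathsf E\max\Theta\cdot\mathsf E[\rho(\rho^2-n)_+]=W(0)\,\mathsf E(\chi^2_n-n)_+.$$
The last expectation is at most $\frac12\sqrt{2n}\le\sqrt2$. The expected maximum of four standard Gaussians is $6\pi^{-3/2}\arctan\sqrt2<1.03$. Hence $h''(1)<3/2$. **QED**

We use the same letters for the corresponding functions in dimension $m$. Put
$$\sigma_1=\varepsilon|y|,\quad\sigma_2=\varepsilon|x|,\quad u=Ay/\sigma_1,\quad v=-A^\top x/\sigma_2.$$
Then $\beta^1=\nabla W(u)$ and $\beta^2=\nabla W(v)$.

Let $V$ be the Legendre transform of $W$ on the interior of the simplex. At the point $\nabla W(u)$, its gradient is $u$ modulo constant vectors, and its Hessian on the tangent space is $Q(u)^{-1}$ (Hofbauer and Sandholm 2002). Define
$$\Lambda=\sigma_1[W(u)+V(x)-u\cdot x]+\sigma_2[W(v)+V(y)-v\cdot y].$$
This function is nonnegative and vanishes exactly at equilibria. Its two bilinear terms cancel. Differentiating along the flow gives
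$$\dot\Lambda=-\sigma_1J_1-\sigma_2J_2+\dot\sigma_1[V(x)-V(\beta^1)]+\dot\sigma_2[V(y)-V(\beta^2)],\tag{8}$$
where $J_1=(\nabla V(\beta^1)-\nabla V(x))\cdot(\beta^1-x)$ and $J_2$ is defined likewise.

Now $J_1$ is the average of $\dot x\cdot Q^{-1}\dot x$ along the segment from $x$ to $\beta^1$. Lemma 5.3 and the Cauchy–Schwarz inequality give
$$|\dot x|^2\le J_1/\sqrt\pi,\qquad |V(x)-V(\beta^1)|^2\le\tfrac32J_1.$$
With $r=|y-\mathbf 1/n|$ we also have
$$\frac{|\dot\sigma_1|}{\sigma_1}=\frac{|y\cdot\dot y|}{|y|^2}\le\frac{r}{1/n+r^2}\,|\dot y|\le|\dot y|.$$
The same estimates hold with the players exchanged.

Since $\frac12\le\sigma_1/\sigma_2\le2$, we have $(\sigma_1+\sigma_2)^2\le\frac92\sigma_1\sigma_2$. So the last two terms of (8) sum to at most
$$\Big(\frac{3}{2\sqrt\pi}\Big)^{1/2}(\sigma_1+\sigma_2)\sqrt{J_1J_2}\le\gamma\,(\sigma_1J_1+\sigma_2J_2),\qquad\gamma^2=\frac{27}{16\sqrt\pi}<1.\tag{9}$$
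Thus $\dot\Lambda<0$ away from equilibria. Compact invariant subsets of $S$ lie in its interior, because the $\beta^i$ are positive. They therefore consist of equilibria.

Suppose $(\delta x,\delta y)$ is in the kernel of $DF_\varepsilon$ at an equilibrium, and let $\delta\sigma_i$ be the corresponding variation of $\sigma_i$. Put $J_1=\delta x\cdot Q(u)^{-1}\delta x$ and $J_2=\delta y\cdot Q(v)^{-1}\delta y$. The linearized equilibrium equations give
$$\sigma_1J_1+\sigma_2J_2=-\delta\sigma_1\,u\cdot\delta x-\delta\sigma_2\,v\cdot\delta y.$$
The right side obeys the bound (9), by the same estimates. So $\delta x=0$ and $\delta y=0$, and the equilibria are isolated.

Each equilibrium is now a strict local minimum of $\Lambda$, hence asymptotically stable. Their basins are disjoint open sets covering the connected set $S$, so there is only one. Apply Theorem 1.2(a). **QED**

## 6 Proof of Theorem 2.3

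We first find periodic orbits of $H$ whose projections to $\eta$-space wind around some point. We then choose $G^1$ to be a gradient locally, but not globally, near these projections. Such a force supplies energy on every circuit. Being locally Hamiltonian, it does not interfere with the damping of transverse motion.

### Step 1: Periodic orbits of the Hamiltonian

Here $d\ge2$. Take a realizable pair with critical point at the origin. By Lemma 4.1(b) we may add small quadratic terms near the origin to make $\omega_1,\dots,\omega_d$ rationally independent. Pass to normal coordinates.

By Lemma 4.1(b) again, we may assume that the Taylor coefficient $b$ of $\xi_1^2\xi_2$ in $H^2$ is nonzero. Let $a$ be the coefficient of $\eta_1^2\eta_2$ in $H^1$.

Since $\omega_j/\omega_1\notin\mathbf Z$ for $j\ge2$, the Lyapunov center theorem (see Meyer and Hall 1992) applies to
$$\xi'=\nabla H^1(\eta),\qquad\eta'=-\nabla H^2(\xi).\tag{10}$$
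It gives a smooth family of periodic orbits $\Gamma_r$ shrinking to the origin as $r\to0$. Their periods $T_r$ tend to $2\pi/\omega_1$. Their $2d-2$ nontrivial multipliers tend to $\exp(\pm2\pi\mathrm i\omega_j/\omega_1)$, $j\ge2$.

These limits are distinct and nonreal. The spectrum of a real symplectic matrix is invariant under $\mu\mapsto1/\bar\mu$. So for small $r$ the nontrivial multipliers are simple, nonreal and of modulus one.

With $\theta=2\pi\tau/T_r$, the orbits have expansions, valid in $C^1$,
$$\xi_1=r\cos\theta+O(r^2),\qquad\eta_1=-r\sin\theta+O(r^2),$$
$$\xi_2=r^2X(\theta)+O(r^3),\qquad\eta_2=r^2Y(\theta)+O(r^3).$$
The remaining coordinates are $O(r^2)$. The terms of order $r^2$ in (10) give
$$\omega_1X_\theta=\omega_2Y+a\sin^2\theta,\qquad \omega_1Y_\theta=-\omega_2X-b\cos^2\theta,$$
and hence
$$\omega_1^2Y_{\theta\theta}+\omega_2^2Y=b\,\omega_1\sin2\theta-a\,\omega_2\sin^2\theta.$$
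The Fourier coefficient of $\sin2\theta$ in $Y$ is therefore $b\omega_1/(\omega_2^2-4\omega_1^2)$. It follows that for small $r>0$,
$$\oint_{\Gamma_r}\eta_1\eta_2\,d\eta_1=\frac{\pi b\,\omega_1}{2(\omega_2^2-4\omega_1^2)}\,r^4+O(r^5)\neq0.$$
By Green's formula, the projection of $\Gamma_r$ to the $(\eta_1,\eta_2)$-plane has nonzero winding number about a nonempty open set of points.

### Step 2: Choice of the noise

Choose successively orbits $\Gamma^1,\dots,\Gamma^\ell$ of this family and nonzero points $P_1,\dots,P_\ell$ of the plane, so that:

- the projection of $\Gamma^j$ lies in a disc about the origin containing none of $P_1,\dots,P_{j-1}$;
- this projection has nonzero winding number about $P_j$;
- $P_j$ lies on none of the projections of $\Gamma^1,\dots,\Gamma^j$.

The matrix of winding numbers is then triangular and invertible.

Write $\mathcal A(\Gamma)=\oint_\Gamma\eta\cdot d\xi$. Some linear combination $\alpha$ of the angle forms about the $P_j$, pulled back to $\eta$-space, satisfies
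$$\oint_{\Gamma^j}\alpha=2\mathcal A(\Gamma^j),\qquad j=1,\dots,\ell.\tag{11}$$
Multiply $\alpha$ by a cutoff function equal to 1 near the projections of the orbits to $\eta$-space. We obtain $\alpha=\sum w_k\,d\eta_k$ with $w_k\in C_c^\infty(\mathbf R^d)$. This form is closed near those projections and still satisfies (11).

Take the noise given by Lemma 4.1(c) for these $w_k$. Then $G^2=0$ and
$$G^1\cdot d\eta=\sum_k\eta_k\,dw_k=d\Big(\sum_k\eta_kw_k\Big)-\alpha.\tag{12}$$
In particular $DG^1$ is symmetric near each orbit.

### Step 3: Persistence

Fix $\Gamma=\Gamma^j$, with period $T$ and energy $h_0$. On a local section transverse to $\Gamma$ in $(\xi,\eta)$-space, use coordinates $(h,\chi)$ with $h=H$ and $\chi\in\mathbf R^{2d-2}$. Both $H$ and $\zeta$ are conserved when $\varepsilon=0$. So the return map of (2) has the form
$$(h,\chi,\zeta)\mapsto(h+\varepsilon\Psi_1,\ \chi+\Psi_2,\ \zeta+\varepsilon\Psi_3),$$
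where $\Psi$ is smooth in $(h,\chi,\zeta,\varepsilon)$. We show that at $\varepsilon=0$ the orbit $\Gamma\times\{0\}$ gives a nondegenerate zero of $\Psi$.

At $\varepsilon=0$, the components $\Psi_1$ and $\Psi_2$ do not depend on $\zeta$, and $\Psi_3$ is $-\zeta$ times the return time. No nontrivial multiplier of $\Gamma$ equals 1, so $\partial_\chi\Psi_2$ is invertible. Thus $\Psi_2=0$ defines a family $\Gamma(h)$ of periodic orbits of (10).

By (2),
$$H'=\varepsilon\,\big(\nabla H^2\cdot G^1-\xi\cdot\nabla H^2-\eta\cdot\nabla H^1\big)+O(\varepsilon^2).$$
Using (10) and (12), we find that along the family
$$\Psi_1=\oint_{\Gamma(h)}\alpha-2\mathcal A(\Gamma(h)).$$
This vanishes at $h_0$, by (11). The first term is constant in $h$, because $\alpha$ is closed near $\Gamma$. For the second,
$$\frac{d\mathcal A}{dh}=\oint(\partial_h\eta\cdot d\xi-\partial_h\xi\cdot d\eta)=\oint(\partial_h\eta\cdot\nabla H^1+\partial_h\xi\cdot\nabla H^2)\,d\tau=T\ne0.$$
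So the zero is nondegenerate.

The implicit function theorem now gives periodic orbits $\Gamma_\varepsilon$ of (2), with periods $T_\varepsilon=T+O(\varepsilon)$, converging to $\Gamma\times\{0\}$.

### Step 4: Stability

Along $\Gamma_\varepsilon$, the $(\xi,\eta)$-block of the Jacobian of (2) is
$$\begin{pmatrix}0&D^2H^1+\varepsilon DG^1\\-D^2H^2+\varepsilon DG^2&0\end{pmatrix}-\varepsilon\,\mathrm{Id}+O(\varepsilon^2).\tag{13}$$
Both off-diagonal blocks are symmetric, so the first matrix is Hamiltonian. The fundamental matrix of (13) over one period is therefore
$$M_\varepsilon=e^{-\varepsilon T}\Sigma_\varepsilon+O(\varepsilon^2),\tag{14}$$
where $\Sigma_\varepsilon$ is symplectic and tends to the monodromy matrix of $\Gamma$.

The $2d-2$ eigenvalues of $\Sigma_\varepsilon$ near the nontrivial multipliers of $\Gamma$ remain simple, uniformly separated, and on the unit circle. So $M_\varepsilon$ has $2d-2$ eigenvalues of modulus $1-\varepsilon T+O(\varepsilon^2)$. Since $\det M_\varepsilon=1-2d\varepsilon T+O(\varepsilon^2)$, its other two eigenvalues satisfy
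$$|\mu\mu'|=1-2\varepsilon T+O(\varepsilon^2).$$

The full monodromy matrix of $\Gamma_\varepsilon$ is within $O(\varepsilon^\infty)$ of a block triangular matrix with diagonal blocks $M_\varepsilon$ and $e^{-\varepsilon T_\varepsilon}\mathrm{Id}$. Its eigenvalues agree with theirs up to $O(\varepsilon^\infty)$.

One of its eigenvalues is exactly 1, and this can correspond only to $\mu$ or $\mu'$. Say $\mu=1+O(\varepsilon^\infty)$. Then $|\mu'|=1-2\varepsilon T+O(\varepsilon^2)$. Thus all multipliers but one lie strictly inside the unit circle, and $\Gamma_\varepsilon$ is an attractor.

### Step 5: Conclusion

In the original variables, a periodic solution satisfies
$$x(t)=\int_0^\infty e^{-t'}\beta^1(y(t-t'))\,dt',$$
and similarly for $y$. So it lies in the interior of $S$. By Theorem 1.2(c) it contains $L$ with positive probability, and by invariance it then equals $L$. This proves (a).

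Along $\Gamma_\varepsilon$ we have, in the dual bases,
$$\beta^1=x^*+\nabla H^1(\eta)+O(\varepsilon),\qquad\beta^2=y^*-\nabla H^2(\xi)+O(\varepsilon).$$
The maps $\nabla H^i$ are injective, and neither $\xi$ nor $\eta$ is constant on $\Gamma$. This proves (b).

Finally, perturb $A$ and the two densities slightly. The equilibrium remains unique with the same supports, because the pairing $\xi\cdot A_0\eta$ is nondegenerate and unused actions are strictly inferior. With dual bases chosen continuously, the functions $H^i$ and $G^i$ change little in $C^\infty$ on bounded sets. So the nondegenerate zeroes of Step 3 persist, and the corresponding orbits of (10) keep their simple nonreal multipliers of modulus one.

The antisymmetric parts of $DG^1$ and $DG^2$ near these orbits are now bounded by some number $\delta$, which is as small as we please. In (14) and the estimates following it, the error $O(\varepsilon^2)$ becomes $O(\delta\varepsilon)+O(\varepsilon^2)$, with a uniform constant in the first term. For small $\delta$, and then small $\varepsilon$, this error is less than $\varepsilon T/4$ in each estimate. The rest of the argument is unchanged. **QED**
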